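# Passivity of Nonlinear Mean Field Models with Event Triggered Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feedback control of a population of electric loads is commonly designed from a linearized mean field model. This paper obtains global guarantees for the nonlinear model, using an event triggered Metropolis rule that needs no load model. The conclusions concern the mean field limit. 1. For semi-Markov loads, the model is passive from the broadcast signal to the rate of change of the mean quantized temperature. This holds for all sampling interval distributions with finite mean, and any finite mixture of load classes. 2. Under a spread and tail condition on these distributions, proportional feedback of any gain converges exponentially to the solution of a steady-state Kullback-Leibler Quadratic problem, from any initial condition of finite relative entropy. With saturation the rate is independent of the gain. Under a further density bound, slow references in an interior range are eventually tracked with error O(1/gain). 3. With random sampling levels, the noise-free linear thermostat model is passive with instantaneous power as output, for bounded inputs and under explicit conditions on leakage and randomization. 4. The design whose nonlinear passivity was left open by Bušić and Meyn in 2014 is not passive in general.**

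## I. Introduction

Randomized control of electric loads rests on a simple architecture: a signal $\zeta_t$ is broadcast, each load uses it to bias its decisions, and an aggregate output is fed back [4]. The mean field model is nonlinear, and the loads are noisy, diverse and poorly known. Passivity is valuable in this setting because it gives stability without gain tuning. A system is *passive* if the integral of input times output bounds the increase of a non-negative *storage function* that vanishes at equilibrium.

Bušić and Meyn proved that the *linearization* is passive for a Kullback-Leibler (KL) optimal design with reversible nominal dynamics [2], and for a second design when there is no exogenous randomness [3]. They asked in [2] whether their nonlinear model is passive, and more broadly what conditions would make a nonlinear model passive.

The first question has a negative answer. The second is addressed here through *event triggered sampling*, introduced by Bušić, Meyn and Cammardella [1], in which a load makes decisions only on reaching prescribed temperatures. Noise then affects only the time between decisions. We use this to obtain closed loop guarantees from a policy that does not depend on the statistics of the noise.

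Let $\nu_t$ be the distribution of the population, $y_t$ its mean quantized temperature, and $\pi_\zeta$ its equilibrium under a constant input $\zeta$. Let $D$ denote KL divergence. The main inequality is

$$\tfrac12 D(\nu_T\|\pi_0)+c\int_L^T D(\nu_t\|\pi_{\zeta_t})\,dt\ \le\ D(\nu_0\|\pi_0)+\int_0^T\zeta_t\,\dot y_t\,dt,\qquad T\ge L. \tag{1}$$

Under assumptions (A1)–(A3) below it holds for every measurable input with $|\zeta_t|\le Z$. The constants $c,L>0$ do not depend on the input or on the initial condition.

**Application to load control** The standard model of a thermostatically controlled load (TCL) is

$$\tfrac{d}{dt}\Theta_t=-\alpha(\Theta_t-\Theta^a)+\beta m_t+W_t, \tag{2}$$

with temperature $\Theta_t$, power mode $m_t\in\{0,1\}$, ambient temperature $\Theta^a$ and disturbance $W_t$. We take $\beta>0$; for cooling, reverse the temperature axis. The mean temperature is the state of charge of the population, viewed as a battery. Thus $\dot y_t$ is a quantized version of the power flowing into storage. It is available to the aggregator if loads report their level crossings. It differs from instantaneous power consumption, which is treated separately.

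**Contributions and organization** The model and policy are described in Sec. II. Sec. III establishes passivity and (1), and identifies the policies for which KL divergence is a storage function. The main technical step is Prop. 3.3, a time-averaged logarithmic Sobolev inequality that is uniform over bounded inputs.

Sec. IV closes the loop. The population itself finds the Lagrange multiplier of a steady-state Kullback-Leibler Quadratic (KLQ) problem, with no simulator or step-size. Sec. V concerns instantaneous power. It contains two negative results, and a passivity theorem for (2) with $W\equiv0$.

**Literature review** Mean field models of TCLs go back to [6]. The nonlinear randomized controllers of [7], [8] use the thermal parameters of each load. KLQ control [1], [5] is a feed-forward technique that requires a model or a simulator.

Our switching rule is the lifted Metropolis rule of [9], and its continuous version has the switching rates of the zig-zag process [10]. Insensitivity of equilibria to holding time distributions is classical [11]. The entropy balance in Prop. 3.2 is an instance of the second law for driven systems [12] and of the relative entropy method for renewal equations [13]. The supply $\zeta\dot y$ is the counterclockwise supply of [14].

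Exponential convergence for convex mean field objectives is known for Langevin dynamics [15], [16], from which inequality (13) is borrowed, and for finite-state Markov dynamics [17]. Convergence of population games with Erlang revision times is proved in [18]. The holding times considered here belong to a nonparametric class, and may vary with the state and the load.

Time-averaged coercivity is used in [19] for autonomous processes in $L^2$, and Lemma A.1 is an elementary relative of entropy quasi-factorization [20]. The storage function in Sec. V adds to the entropy a corrector in the spirit of [21], [22].

## II. Event Triggered Sampling and Balanced Policies

### A. Mean field model

Each load has a state in a finite set $\mathsf X$. Its nominal behavior is given by an irreducible transition matrix $P_\circ$ with invariant measure $\mu$. A policy is a family of transition matrices $\{P_\zeta:\zeta\in\mathbb R^\ell\}$ with $P_0=P_\circ$. Inputs are bounded and measurable.

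**(A1)** *Decisions at events*: the state changes only at sampling times. A transition at time $t$ is drawn from $P_{\zeta_t}$.

**(A2)** *Semi-Markov model*: given the past, a sampling interval begun in state $x$ has distribution $F_x$ on $(0,\infty)$, with finite mean $\bar\Delta(x)$.

This is the semi-Markov model of [1], with unbounded intervals allowed. Write $\bar F_x(a)=F_x((a,\infty))$, and let $I_t(x)$ and $O_t(x)$ be the rates at which loads begin and complete an interval in state $x$. The mean field model is

$$O_t(x)=\int I_{t-a}(x)F_x(da),\qquad I_t=O_tP_{\zeta_t},\qquad \nu_t(x,da)=I_{t-a}(x)\bar F_x(a)\,da. \tag{3}$$

Here $\nu_t$ is the joint distribution of the state and the time $a$ since the last event. The initial condition $\nu_0$ specifies $I_t$ for $t<0$. Given $f:\mathsf X\to\mathbb R^\ell$, the output is $y_t=\langle\nu_t,f\rangle$.

Since $\int g(t-a)\bar F_x(a)da=\int\big[\int_{t-a}^t g\big]F_x(da)$, this function of $t$ is absolutely continuous whenever the integrals are finite, with

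$$\frac d{dt}\int g(t-a)\bar F_x(a)\,da=g(t)-\int g(t-a)F_x(da)\quad\text{a.e.} \tag{4}$$

In particular mass is conserved, and $\dot y_t=\sum_x(I_t(x)-O_t(x))f(x)$.

Normalize $\mu$ so that $\sum_x\mu(x)\bar\Delta(x)=1$, and define

$$\mu_\zeta(x)=\mu(x)e^{\zeta\cdot f(x)-\Lambda(\zeta)},\qquad \pi_\zeta(x,da)=\mu_\zeta(x)\bar F_x(a)\,da,\qquad Y(\zeta)=\langle\pi_\zeta,f\rangle, \tag{5}$$

where $\Lambda(\zeta)$ makes $\pi_\zeta$ a probability measure. Then

$$D(\nu\|\pi_\zeta)=D(\nu\|\pi_0)-\zeta\cdot\langle\nu,f\rangle+\Lambda(\zeta). \tag{6}$$

*It is assumed throughout that $D(\nu_0\|\pi_0)<\infty$.* Existence, uniqueness and integrability of solutions are verified in Appendix II.

**Heterogeneity** The population may consist of finitely many classes, each with its own $\mathsf X$, $P_\zeta$, $f$ and $\{F_x\}$, all receiving the same input. Outputs, divergences, dissipation rates and $L^1$ norms $\|\cdot\|$ are then population averages. The open loop estimates are proved for one class and averaged, using the worst constant among the classes. The number of classes and their proportions play no role.

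### B. Balanced policies

A policy is called *balanced* if $P_\zeta$ is locally Lipschitz in $\zeta$, is positive wherever $P_\circ$ is positive, and satisfies $\mu_\zeta P_\zeta=\mu_\zeta$ for every $\zeta$. Normalizing constants cancel in this equation, so *the definition does not involve the distributions $F_x$*.

For a TCL, fix levels $s_0<\dots<s_n$ with $n\ge2$, common to both power modes. A state is a cell $[s_{i-1},s_i]$ together with a direction, up when on and down when off. The next sampling time is the first time the temperature reaches the far end of the cell. Let $f$ be the midpoint of the cell, and let $b_i>0$ be the distance between the midpoints of cells $i$ and $i+1$.

At $s_0$ and $s_n$ the load always switches. At an interior level $s_i$, the nominal policy keeps a rising load on with probability $p_i^+\in(0,1]$, and keeps a falling load off with probability $p_i^-\in(0,1]$. A load that switches crosses the same cell in the opposite direction. Ordinary hysteresis is the case $p_i^\pm=1$. The proposed policy is

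$$p_i^\pm(\zeta)=p_i^\pm\min\{1,e^{\pm\zeta b_i}\}. \tag{7}$$

In words, a load moving against the signal sometimes turns back early. The temperature limits are unchanged.

**Proposition 2.1:** The policy (7) is balanced.

*Proof* Consider a measure giving mass $v(i)$ to each of the two directions in cell $i$. At $s_i$ it sends mass $v(i)p_i^++v(i+1)(1-p_i^-)$ upward, and $v(i)(1-p_i^+)+v(i+1)p_i^-$ downward. It is therefore invariant exactly when $v(i)p_i^+=v(i+1)p_i^-$ for each $i$. This identifies $\mu$. The rule (7) multiplies $p_i^+/p_i^-$ by $e^{\zeta b_i}$, and (5) multiplies $\mu(i+1)/\mu(i)$ by the same factor. The other two requirements are clear from (7). ∎

For any reversible $P_\circ$ and any $f$, the ordinary Metropolis rule is another example.

## III. Passivity

Passivity requires no further assumptions. Strict passivity does, since identical noise-free thermostats under hysteresis never forget their phase.

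**(A3)** *Spread and tails*: there are $\delta\in(0,1]$ and $L\ge1$ such that for each $x$,

- $F_x(da)\ge\delta\,da$ on some interval of length $\delta$ contained in $[0,L]$;
- $F_x(da)\ge\delta\bar F_x(a)\,da$ on $(L,\infty)$.

The second condition is vacuous for intervals bounded by $L$. Both hold for the passage times of Brownian motion with constant drift toward its target.

From now on $Z>0$ is a bound on the input. The letters $C,c,\lambda$ denote positive constants that depend only on $Z,\delta,L,f$ and the policy, and may change from line to line.

**Theorem 3.1:** Suppose that (A1) and (A2) hold.

(i) If the policy is balanced, then for every input, every $\xi\in\mathbb R^\ell$ and every $T\ge0$,

$$D(\nu_T\|\pi_\xi)\le D(\nu_0\|\pi_\xi)+\int_0^T(\zeta_t-\xi)\cdot\dot y_t\,dt. \tag{8}$$

(ii) If in addition (A3) holds, $|\zeta_t|\le Z$, $|\xi|\le Z$ and $T\ge L$, then the left side of (8) may be replaced by

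$$\tfrac12D(\nu_T\|\pi_\xi)+c\int_L^TD(\nu_t\|\pi_{\zeta_t})\,dt .$$

(iii) Conversely, if a policy satisfies (8) with $\xi=0$ for all $T$, all initial conditions and all constant inputs, then $\mu_\zeta P_\zeta=\mu_\zeta$ for every $\zeta$.

The proof rests on an exact formula for the dissipation, and a lower bound for it. Let $d(v|w)=v\log(v/w)-v+w\ge0$, and with $\zeta=\zeta_t$ define

$$\mathcal T_t(x)=\int d\big(I_{t-a}(x)\,|\,O_t(x)\big)F_x(da),$$

$$\mathcal M_t=\sum_{x,x'}\mu_\zeta(x)P_\zeta(x,x')\,d\Big(\frac{O_t(x)}{\mu_\zeta(x)}\,\Big|\,\frac{I_t(x')}{\mu_\zeta(x')}\Big).$$

These measure the mixing due to random timing and to random decisions. The total is $\mathcal S_t=\mathcal M_t+\sum_x\mathcal T_t(x)\ge0$.

**Proposition 3.2:** Under (A1) and (A2), with a balanced policy, $D(\nu_t\|\pi_\xi)$ is absolutely continuous and

$$\tfrac d{dt}D(\nu_t\|\pi_\xi)=(\zeta_t-\xi)\cdot\dot y_t-\mathcal S_t . \tag{9}$$

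*Proof* We have $D(\nu_t\|\pi_\xi)=\sum_x\int d(I_{t-a}(x)|\mu_\xi(x))\bar F_x(a)da$. Since $O_t(x)$ is the mean of $I_{t-a}(x)$ under $F_x$,

$$\int d(I_{t-a}(x)|\mu_\xi(x))F_x(da)=\mathcal T_t(x)+d(O_t(x)|\mu_\xi(x)).$$

By (4) and $\sum I_t=\sum O_t$, the derivative is

$$\sum_x I_t\log\frac{I_t}{\mu_\xi}-\sum_xO_t\log\frac{O_t}{\mu_\xi}-\sum_x\mathcal T_t(x).$$

By (5), the first two terms equal

$$(\zeta-\xi)\cdot\dot y_t+\sum_x I_t\log\frac{I_t}{\mu_\zeta}-\sum_xO_t\log\frac{O_t}{\mu_\zeta}.$$

Expanding $\mathcal M_t$, and using $I_t=O_tP_\zeta$ and $\mu_\zeta P_\zeta=\mu_\zeta$, shows that the last two terms equal $-\mathcal M_t$. ∎

At a single instant $\mathcal S_t$ may vanish far from equilibrium. This cannot persist over a window of fixed length, however rapidly the input varies. The proof of the following is in Appendix I.

**Proposition 3.3:** Suppose that (A1)–(A3) hold, the policy is balanced, and $|\zeta_t|\le Z$. Then for each $s\ge L$,

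$$\int_s^{s+1}D(\nu_t\|\pi_{\zeta_t})\,dt\le C\int_{s-L}^{s+L+1}\mathcal S_t\,dt. \tag{10}$$

*Proof of Thm. 3.1* Part (i) follows on integrating (9).

For (ii), set $\zeta_t=\xi$ for $t>T$, which does not affect the solution up to time $T$. By (9), $\int_0^\infty\mathcal S_tdt$ is at most the right side of (8). Summing (10) over $s=L,L+1,\dots$ bounds $\int_L^TD(\nu_t\|\pi_{\zeta_t})dt$ by $C\int_0^\infty\mathcal S_tdt$. Divide by $C$ and average the resulting inequality with (8).

For (iii), take $\nu_0=\pi_\zeta$ and the constant input $\zeta$. By (6) and (8), $D(\nu_T\|\pi_\zeta)\le0$ for all $T$. Hence $I_t=O_t=\mu_\zeta$ for a.e. $t$, and (3) gives the claim. ∎

## IV. Learning by Feedback

### A. Convergence to the optimal equilibrium

Given a reference signal $r$ and a convex penalty $G$ with Lipschitz gradient, consider

$$J_t(\nu)=D(\nu\|\pi_0)+G(\langle\nu,f\rangle-r_t),\qquad J_t^*=\min_\nu J_t(\nu).$$

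With $G(e)=\frac\kappa2|e|^2$ this is a steady-state counterpart of the KLQ objective. The divergence here is between population distributions, whereas in [1] it is between path distributions. The feedback law is

$$\zeta_t=-\nabla G(y_t-r_t). \tag{11}$$

**Theorem 4.1:** Suppose that (A1)–(A3) hold and the policy is balanced. Suppose that $r$ is Lipschitz with $|\dot r_t|\le\varepsilon$, and that $|\nabla G(y-r_t)|\le Z$ for every $t$ and every possible output $y$. Then $J_t$ has the unique minimizer $\pi_{\zeta^*_t}$, where $\zeta_t^*=-\nabla G(Y(\zeta^*_t)-r_t)$. Under (11), the gap $V_t=J_t(\nu_t)-J_t^*$ satisfies

$$D(\nu_t\|\pi_{\zeta_t^*})\le V_t\le C\,(e^{-\lambda t}V_0+\varepsilon). \tag{12}$$

The constants depend on $G$ only through $Z$.

*Proof* The fixed point $\zeta_t^*$ exists by Brouwer's theorem. Write $\pi^*=\pi_{\zeta_t^*}$ and $y^*=Y(\zeta_t^*)$. For any $\nu$ with output $y$, (6) gives

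$$J_t(\nu)-J_t(\pi^*)=D(\nu\|\pi^*)+\big[G(y-r_t)-G(y^*-r_t)+\zeta_t^*\cdot(y-y^*)\big].$$

The bracket is non-negative by convexity. This proves optimality, uniqueness, and the first bound in (12).

Convexity also gives $G(y_t-r_t)-G(y^*-r_t)\le-\zeta_t\cdot(y_t-y^*)$. Using (6) again,

$$V_t\le D(\nu_t\|\pi_{\zeta_t})-D(\pi^*\|\pi_{\zeta_t})\le D(\nu_t\|\pi_{\zeta_t}). \tag{13}$$

By (9) and (11), $\frac d{dt}J_t(\nu_t)=-\mathcal S_t+\zeta_t\cdot\dot r_t$. For fixed $\nu$ the function $J_t(\nu)$ is $Z\varepsilon$-Lipschitz in $t$, and hence so is $J_t^*$. Therefore $|\dot V_t+\mathcal S_t|\le2Z\varepsilon$.

Let $T_1=2L+1$ and $\varepsilon_1=2Z\varepsilon T_1$. For $t\ge0$ it follows that $V_{t+T_1}\le V_{t'}+\varepsilon_1$ for every $t'\in[t,t+T_1]$. Average over $t'\in[t+L,t+L+1]$, and apply (13) and (10):

$$V_{t+T_1}\le C\int_t^{t+T_1}\mathcal S_{t'}\,dt'+\varepsilon_1\le C(V_t-V_{t+T_1}+\varepsilon_1)+\varepsilon_1 .$$

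Thus $V_{t+T_1}\le\frac C{1+C}V_t+\varepsilon_1$. Since $V_t\le V_0+\varepsilon_1$ on $[0,T_1]$, iteration gives (12). ∎

Outputs are bounded, so for constant $r$ the quadratic penalty satisfies the hypothesis with a value of $Z$ proportional to $\kappa$. Proportional feedback therefore converges exponentially at *every* gain.

For scalar outputs, the Huber penalty gives

$$\zeta_t=\operatorname{sat}_Z\big(\kappa(r_t-y_t)\big), \tag{14}$$

where $\operatorname{sat}_Z$ is the projection onto $[-Z,Z]$. The constants in (12) are then independent of $\kappa$. The limit is the KLQ optimum whenever the KLQ multiplier lies in $[-Z,Z]$.

### B. Tracking

Uniformity in $\kappa$ leads to arbitrarily accurate tracking, under one more assumption.

**(A4)** *Density bound*: $F_x(da)\le\delta^{-1}\big(\mathbb I\{a\le L\}+\bar F_x(a)\big)da$ for each $x$.

For small $\delta$ this holds for bounded densities on $[0,L]$, and for the Brownian passage times above.

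**Theorem 4.2:** Consider TCLs using the policy (7) and the feedback (14), and suppose that (A1)–(A4) hold. There is $\varepsilon_0>0$, and for each initial condition a time $T_0$, neither depending on $\kappa$, with the following property. If $r$ is $\varepsilon_0$-Lipschitz with values in $[Y(-Z/2),Y(Z/2)]$, then

$$|y_t-r_t|\le Z/\kappa\qquad\text{for all }t\ge T_0 .$$

As $Z\to\infty$, this range of references increases to the interior of the set of all possible outputs.

*Proof* The derivative $Y'(\zeta)$ is the variance of $f$ under $\pi_\zeta$, so $Y'\ge c$ on $[-Z,Z]$. The equation $\zeta/\kappa+Y(\zeta)=r_t$ has a solution in $[-Z/2,Z/2]$, and this is $\zeta_t^*$. It is $C\varepsilon_0$-Lipschitz in $t$. Also, $V_0\le D(\nu_0\|\pi_0)+C$ by (13) and (6).

Fix $t\ge L$, and write $\mu^*=\mu_{\zeta^*_t}$ and $\pi^*=\pi_{\zeta^*_t}$. Pinsker's inequality gives, for $s\in[t-L,t]$,

$$\|\nu_s-\pi^*\|\le C\epsilon_t,\qquad \epsilon_t:=\varepsilon_0+\sup_{t-L\le s\le t}\sqrt{V_s}.$$

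By (A3), $\bar F_x\ge\delta^2/2$ on $[0,\delta/2]$. Hence

$$\|\nu_s-\pi^*\|\ge\frac{\delta^2}2\sum_x\int_{s-\delta/2}^s|I_{s'}(x)-\mu^*(x)|\,ds'.$$

Cover $[t-L,t]$ by $\lceil2L/\delta\rceil$ such intervals. Then (A4) gives $\sum_x|O_t(x)-\mu^*(x)|\le C\epsilon_t$.

Now $\dot y_t=O_t(P_{\zeta_t}f-f)$, so $\dot y_t$ is within $C\epsilon_t$ of

$$\mu^*(P_{\zeta_t}f-f)=\sum_ib_i\,\mu^*(i)\,p_i^+(\zeta_t)\big(1-e^{(\zeta_t^*-\zeta_t)b_i}\big).$$

This identity uses the balance equations in the proof of Prop. 2.1. Since $|\zeta_t^*|\le Z/2$, there is $c_1>0$, independent of $\kappa$, such that the sum is at least $c_1$ when $\zeta_t=Z$, and at most $-c_1$ when $\zeta_t=-Z$.

By (12) we can choose $\varepsilon_0$, and then a time after which $C\epsilon_t+\varepsilon_0\le c_1/2$, both independently of $\kappa$ and $r$. From that time on, $\frac d{dt}|y_t-r_t|\le-c_1/2$ a.e. on the set where $|y_t-r_t|\ge Z/\kappa$. The error is bounded by the range of the output, so it enters $[-Z/\kappa,Z/\kappa]$ within a fixed time and stays there. ∎

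## V. Power as the Output

### A. Two obstacles

In [2] the nominal model is a reversible finite-state generator $\mathcal D$, and $\mathcal U(x)$ is power. The controlled rates are $\mathcal D(x,x')v_\zeta(x')/v_\zeta(x)$, where $v_\zeta$ is the Perron eigenvector of $\mathcal D+\zeta\operatorname{diag}(\mathcal U)$. The output $p_t$ is the deviation of mean power from its nominal steady-state value.

**Proposition 5.1:** There is a reversible two-state model for which this system is not passive.

*Proof* Take $\mathcal U(x)=x$ on $\{0,1\}$, with $\mathcal D(0,1)=3$ and $\mathcal D(1,0)=1$. Nominal power is $3/4$. With $k=v_\zeta(1)/v_\zeta(0)$, the controlled rates are $3k$ and $1/k$, and the eigenvector equation gives $\zeta=3(k-1)+1-1/k$.

Apply a periodic input equal to $7/2$ (so $k=2$) for a fraction $9/20$ of each period, and to $-5/2$ (so $k=1/2$) for the rest. Its mean is $1/5$, and the mean rates are $141/40$ and $53/40$. Mean power converges to a periodic function, which tends uniformly to $141/194<3/4$ as the period tends to zero. For a short period it follows that $\int_0^T\zeta_tp_t\,dt\to-\infty$, so no storage function exists. ∎

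The next result shows that Thm. 3.1(i) has no useful analog with instantaneous power as output. Its differentiability hypothesis holds for smooth policies. It also holds for balanced ones, since then $\mu P_\zeta-\mu=(\mu-\mu_\zeta)P_\zeta-(\mu-\mu_\zeta)$.

**Proposition 5.2:** Consider (3) with one class, a scalar input, and every sampling interval equal to a constant $\Delta$. Suppose that $P_\zeta$ is continuous and $\mu P_\zeta$ is differentiable at $\zeta=0$. Let $\nu_0=\pi_0$ and $p_t=\langle\nu_t-\pi_0,\mathcal U\rangle$. If $\int_0^T\zeta_tp_t\,dt\ge0$ for all inputs and all $T$, then the linearized response of $p$ is identically zero.

*Proof* Let $g$ be the derivative of $\mu P_\zeta$ at zero. Since $I_t=I_{t-\Delta}P_{\zeta_t}$, the input $\epsilon z_t$ produces

$$p_t=\epsilon\int_0^tK(t-s)z_s\,ds+o(\epsilon),$$

where $K=k_n:=gP_\circ^n\,\mathcal U$ on $[n\Delta,(n+1)\Delta)$. The quadratic form $\iint K(|t-s|)z_tz_s\,ds\,dt$ is therefore positive semidefinite.

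The form vanishes at $z=\mathbb I_{[0,\Delta/2)}-\mathbb I_{[\Delta/2,\Delta)}$. By the Cauchy-Schwarz inequality and continuity, $\int K(|t-s|)z_s\,ds=0$ for all $t\ge0$. Taking $t=(n+\frac12)\Delta$ gives $k_n=k_{n-1}$ for $n\ge1$. The entries of $g$ sum to zero and $P_\circ$ is irreducible, so the Cesàro limit of $k_n$ is zero. Hence $K\equiv0$. ∎

### B. Random sampling levels

For noise-free loads this obstacle is removed by drawing the levels at random. Consider (2) with $W\equiv0$. Rescale the temperature band to $[0,1]$, and rescale time, so that

$$\dot\theta=m-q(\theta).$$

Here $q$ is affine, with slope $\eta=\alpha\cdot(\text{band width})/\beta\ge0$. Assume that $0<q<1$ on $[0,1]$, and put $w=q(1-q)$ and $w_*=\min w\le1/4$.

Fix $\gamma>0$, and write $\zeta^\pm=\max(\pm\zeta,0)$. The distance to each new target temperature is exponential with parameter $\gamma+Z$. On reaching it, the load switches with probability $(\gamma+\zeta_t^-)/(\gamma+Z)$ if on, and $(\gamma+\zeta_t^+)/(\gamma+Z)$ if off. It always switches at the ends of the band.

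Let $\rho_1,\rho_0$ be the densities of on and off loads, and let $A=(1-q)\rho_1$ and $B=q\rho_0$ be their fluxes. The mean field model is

$$\partial_t\rho_1+\partial_\theta A=R,\qquad\partial_t\rho_0-\partial_\theta B=-R,\qquad R=(\gamma+\zeta_t^+)B-(\gamma+\zeta_t^-)A, \tag{15}$$

with $A=B$ at $\theta=0,1$. We consider positive, locally Lipschitz solutions of unit mass. These are obtained along characteristics from positive Lipschitz initial data that meet the boundary conditions. Integrals below are over $\theta\in[0,1]$.

The nominal equilibrium $\pi$ has $A=B=\bar w$, where $1/\bar w=\int1/w$, so that $\bar w\ge w_*$. The output $p_t$ is the fraction of loads that are on, minus its value under $\pi$. With $\rho=\rho_0+\rho_1$, define

$$j=A-B,\qquad\Psi(\theta)=\int_0^\theta\Big(\frac{\bar w}w-\rho\Big),\qquad\mathcal W=\int\Psi j+\frac{\gamma+\eta}2\int\Psi^2 .$$

**Theorem 5.3:** Suppose that $|\zeta_t|\le Z$ and

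$$\eta\max(2,Z)\le w_*,\qquad\gamma\ge\frac{\eta\,(2Z^2+5)}{8w_*^2}. \tag{16}$$

Then $\mathcal V=D(\nu\|\pi)+\eta\mathcal W/\bar w$ vanishes at $\pi$, satisfies $\mathcal V\ge\frac12D(\nu\|\pi)$, and along (15),

$$\dot{\mathcal V}_t\le\zeta_t\,p_t-\frac{p_t^2}{\eta+1/(2\gamma)} . \tag{17}$$

*Proof* Note that $\Psi$ vanishes at both ends of the band, and that $\partial_t\Psi=j$. Since $\rho_1=q\rho+j$, integration by parts gives

$$p=\int j+\eta\int\Psi . \tag{18}$$

The entropy will account for the first term, and $\mathcal W$ for the second, which is the leakage. Let $H=\int(\sqrt A-\sqrt B)^2$ and $M=\max|\Psi|$. Since $(\sqrt A+\sqrt B)^2\le\rho$, the Cauchy-Schwarz inequality gives $\int|j|\le\sqrt H$.

*1. Entropy.* The boundary terms cancel because $A=B$ there, leaving $\frac d{dt}D(\nu_t\|\pi)=\int R\log(A/B)$. The bounds $j\log(A/B)\ge4(\sqrt A-\sqrt B)^2$ and $\log v\le v-1$ give

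$$\tfrac d{dt}D(\nu_t\|\pi)\le\zeta\int j-4\gamma H. \tag{19}$$

*2. Corrector.* Let $\varphi=w\rho=qA+(1-q)B=\bar w-w\Psi'$. Then $A=\varphi+(1-q)j$ and $B=\varphi-qj$, and (15) yields

$$\partial_tj+\partial_\theta\big(\varphi+(1-2q)j\big)=\zeta\varphi-(\gamma+\eta+b)j,$$

where $b=q\zeta^++(1-q)\zeta^-\in[0,Z]$. Multiply by $\Psi$ and integrate by parts:

$$\dot{\mathcal W}=\zeta\bar w\int\Psi-\int Q-\int b\,\Psi j+\frac\zeta2\int w'\Psi^2, \tag{20}$$

with $Q=w(\Psi')^2-(1-2q)\Psi'j-j^2$. This quadratic form factors:

$$wQ=(A-\bar w)(B-\bar w)=(\sqrt{AB}-\bar w)^2-\bar w(\sqrt A-\sqrt B)^2 .$$

With $\Gamma=\bar w^{-1}\int(\sqrt{AB}-\bar w)^2/w$, it follows that $\bar w^{-1}\int Q\ge\Gamma-H/w_*$.

Both $\varphi$ and $\sqrt{AB}$ lie between $A$ and $B$, so they differ by at most $|j|$. Consequently,

$$2M\le\int|\Psi'|=\int\frac{|\varphi-\bar w|}w\le\sqrt\Gamma+\frac{\sqrt H}{w_*},$$

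and so $\Gamma\ge2M^2-H/w_*^2$. Insert these bounds in (20), using $|w'|\le\eta$, $Z\eta\le w_*\le\bar w$ and $w_*\le1/4$:

$$\zeta\int\Psi-\frac{\dot{\mathcal W}}{\bar w}\ \ge\ \frac32M^2-\frac{5H}{4w_*^2}-\frac{ZM\sqrt H}{w_*}\ \ge\ M^2-\frac{2Z^2+5}{4w_*^2}H. \tag{21}$$

*3. Conclusion.* Combining (18), (19), (21) and (16) gives $\zeta p-\dot{\mathcal V}\ge2\gamma H+\eta M^2$. By (18),

$$p^2\le(\sqrt H+\eta M)^2\le\big(\eta+\tfrac1{2\gamma}\big)(2\gamma H+\eta M^2),$$

which proves (17).

Finally, $M\le\frac12\|\nu-\pi\|$ and $\int|j|\le\|\nu-\pi\|$. Pinsker's inequality gives $|\int\Psi j|\le D(\nu\|\pi)$. The lower bound on $\mathcal V$ follows because $\eta/\bar w\le1/2$. ∎

For a heterogeneous population in which each class satisfies (16), convert each storage function back to clock time and add them, weighted by installed power. The Cauchy-Schwarz inequality then gives (17) for total power, with another positive coefficient of $p_t^2$. Only bounds on the thermal parameters are needed to choose $\gamma$.

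### C. Example

The air conditioner in [3, Table 1] has a band of $20\pm0.5^\circ$C, ambient temperature $32^\circ$C, and temperature gain $28^\circ$C. Thus $\eta=1/28$ and $w_*>0.242$, and (16) holds with $Z=2$ and $\gamma=1$. At the nominal equilibrium this doubles the switching rate of pure hysteresis.

Suppose that any population satisfying (16) responds to a grid frequency deviation $\omega_t$, with

$$\dot\omega_t=-k_1\omega_t-k_2p_t,\qquad\zeta_t=\operatorname{sat}_Z(\kappa\omega_t),\qquad k_1,k_2,\kappa>0 .$$

Add $k_2^{-1}\int_0^{\omega}\operatorname{sat}_Z(\kappa v)\,dv$ to the storage function. The terms $\zeta_tp_t$ cancel in its derivative, so $\int_0^\infty p_t^2dt<\infty$ and hence $\omega_t\to0$. This holds for every gain and every initial frequency deviation.

## VI. Conclusions

Event triggered sampling separates the decisions of a load from their timing. A policy can therefore make the equilibria an exponential family without knowledge of the load's statistics, and this is enough for passivity of the nonlinear model. Under (A3), randomness in the timing supplies the dissipation needed for global exponential convergence.

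The results concern the mean field limit, and (A2) excludes disturbances that persist across sampling intervals. The constants in Secs. III and IV have not been made explicit. Passivity with instantaneous power as output is proved only for noise-free loads, and its extension to Brownian disturbances remains open.

## Appendix I: Proof of Proposition 3.3

For a finite measure $m$ of mass $|m|$ and a function $g\ge0$, write

$$m[g]=|m|^{-1}\int g\,dm,\qquad\operatorname{Ent}_m(g)=\int d(g\,|\,m[g])\,dm=\min_{v\ge0}\int d(g|v)\,dm .$$

We use the elementary bounds $(\sqrt v-\sqrt w)^2\le d(v|w)\le(v-w)^2/w$. If $m'\le Km$, then

$$\operatorname{Ent}_{m'}(g)+|m'|\big(\sqrt{m'[g]}-\sqrt{m[g]}\big)^2\le K\operatorname{Ent}_m(g), \tag{22}$$

because $\operatorname{Ent}_{m'}(g)+|m'|\,d(m'[g]\,|\,m[g])=\int d(g\,|\,m[g])\,dm'$.

**Lemma A.1:** Let $m_1,\dots,m_k$, with $k\ge2$, have mass at most $K$, and suppose that $|m_i\wedge m_{i+1}|\ge\epsilon>0$ for each $i<k$. Then $m=\sum m_i$ satisfies $\operatorname{Ent}_m(g)\le C'\sum_i\operatorname{Ent}_{m_i}(g)$, where $C'$ depends only on $k,K,\epsilon$.

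*Proof* Let $v_i=m_i[g]$, $v=m[g]$ and $E=\sum_i\operatorname{Ent}_{m_i}(g)$. Apply (22) to $m_i\wedge m_{i+1}$, once against each of the two measures. This gives $|\sqrt{v_i}-\sqrt{v_{i+1}}|\le2\sqrt{E/\epsilon}$.

The number $v$ is a convex combination of the $v_i$, with weights at least $\epsilon/(kK)$. Hence $|\sqrt{v_i}-\sqrt v|\le2k\sqrt{E/\epsilon}$ and $v_i\le(kK/\epsilon)v$. It follows that

$$d(v_i|v)\le\big(1+\sqrt{kK/\epsilon}\big)^2\,4k^2E/\epsilon .$$

The proof is completed by the identity $\operatorname{Ent}_m(g)=E+\sum_i|m_i|\,d(v_i|v)$. ∎

*Proof of Prop. 3.3* By (A3), $\delta^3/4\le\bar\Delta(x)\le L+1/\delta$. Hence $c\le\mu_\zeta(x)\le C$ for $|\zeta|\le Z$. By compactness, $P_\zeta(x,x')\ge c$ whenever $P_\circ(x,x')>0$. Denote

$$\mathsf B=[s-L,s+1],\qquad\Sigma=\int_{s-L}^{s+L+1}\mathcal S_t\,dt .$$

An interval is identified with Lebesgue measure on it. In the first two steps $x$ is fixed, and $g(t)=I_t(x)$.

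*1. The entry rate is nearly constant on $\mathsf B$.* Let $[a_0,a_0+\delta]\subset[0,L]$ be the interval in (A3), and put $\mathsf A_t=[t-a_0-\delta,t-a_0]$. By (22), $\delta\operatorname{Ent}_{\mathsf A_t}(g)\le\mathcal T_t(x)$.

For $0\le i\le\lceil4(L+1)/\delta\rceil$, consider the interval of length $\delta/4$ beginning at $s-L+a_0+i\delta/4$. These intervals lie in $[s-L,s+L+1]$. In each choose a time $t_i$ at which $\mathcal T_t(x)$ does not exceed its average over that interval. Then $\sum_i\mathcal T_{t_i}(x)\le4\Sigma/\delta$.

The sets $\mathsf A_{t_i}$ cover $\mathsf B$, and consecutive ones overlap in length at least $\delta/2$. Lemma A.1 and (22) give

$$\operatorname{Ent}_{\mathsf B}(g)\le C\Sigma . \tag{23}$$

*2. Entry rate, exit rate and occupancy agree.* Fix $t\in[s,s+1]$. Let $m_t$ and $\bar m_t$ be the images of $F_x(da)$ and $\bar F_x(a)da$ under $a\mapsto t-a$. Then $m_t[g]=O_t(x)$ and $\operatorname{Ent}_{m_t}(g)=\mathcal T_t(x)$. Write $N_t(x)=\bar m_t[g]$ and $\mathcal E_t(x)=\operatorname{Ent}_{\bar m_t}(g)$.

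Since $[t-L,t]\subset\mathsf B$, (A3) gives $|m_t\wedge\mathsf B|\ge\delta^2$ and $\bar m_t\le\delta^{-1}(m_t+\mathsf B)$. By Lemma A.1 and (23), $\operatorname{Ent}_{m_t+\mathsf B}(g)\le C(\Sigma+\mathcal S_t)$. Apply (22) to each of $\bar m_t$, $m_t$ and $\mathsf B$, against $m_t+\mathsf B$, to obtain

$$\mathcal E_t(x)+\big(\sqrt{O_t(x)}-\sqrt{N_t(x)}\big)^2+\big(\sqrt{\mathsf B[g]}-\sqrt{N_t(x)}\big)^2\le C(\Sigma+\mathcal S_t).$$

Also, $\int_s^{s+1}(\sqrt{I_t(x)}-\sqrt{\mathsf B[g]})^2dt\le C\Sigma$ by (23). Hence the quantity

$$\mathcal R_t=\mathcal M_t+\sum_x\Big\{\mathcal E_t(x)+\big(\sqrt{O_t(x)}-\sqrt{N_t(x)}\big)^2+\big(\sqrt{I_t(x)}-\sqrt{N_t(x)}\big)^2\Big\}$$

satisfies $\int_s^{s+1}\mathcal R_t\,dt\le C\Sigma$.

*3. Different states are compared at a single time.* Let $\zeta=\zeta_t$ and $h(x)=\sqrt{N_t(x)/\mu_\zeta(x)}$. If $P_\circ(x,x')>0$, then the definition of $\mathcal M_t$ gives

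$$\Big(\sqrt{O_t(x)/\mu_\zeta(x)}-\sqrt{I_t(x')/\mu_\zeta(x')}\Big)^2\le C\mathcal M_t,$$

and therefore $(h(x)-h(x'))^2\le C\mathcal R_t$. By irreducibility the last bound extends to all pairs of states.

The weights $\mu_\zeta(x)\bar\Delta(x)$ sum to one and are bounded below, and $h^2$ has mean one under them. Thus $h\le C$ and $\min h\le1\le\max h$. It follows that $d(h(x)^2|1)\le C\mathcal R_t$. Finally,

$$D(\nu_t\|\pi_\zeta)=\sum_x\mathcal E_t(x)+\sum_x\mu_\zeta(x)\bar\Delta(x)\,d(h(x)^2|1)\le C\mathcal R_t .$$

Integration over $[s,s+1]$ gives (10). ∎

Values of the input at different times are never compared, which is why no regularity of $\zeta_t$ is needed.

## Appendix II: Solutions of the Mean Field Equations

Let $k=|\mathsf X|$. Since no $F_x$ has an atom at zero, there is $\sigma>0$ with $k^2\max_x\int e^{-\sigma a}F_x(da)\le1/2$. For any input, the equation for $I$ in (3) is then a contraction in $L^1(e^{-\sigma t}dt)$. By causality it has a unique locally integrable solution, which is non-negative. This solution is dominated by the solution $\hat I$ obtained on replacing each entry of $P_\zeta$ by one.

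The function $\Phi(v)=v\log(1+v)$ is convex and increasing, and $\Phi(kv)\le k^2\Phi(v)$. Apply Jensen's inequality to the Picard iterates for $\hat I$, starting from zero. Monotone convergence gives

$$\sum_x\int_0^\infty e^{-\sigma t}\Phi(\hat I_t(x))\,dt\le2k^2\sum_x\int_0^\infty\Phi(I_{-a}(x))\bar F_x(a)\,da .$$

The right side is finite because $D(\nu_0\|\pi_0)<\infty$. This justifies the use of (4) in Prop. 3.2.

For a balanced policy and two inputs bounded by $Z$, the same contraction gives, for $t\le T$,

$$|y_t-y'_t|\le C_T\int_0^t|\zeta_s-\zeta'_s|\sum_x\hat I_s(x)\,ds .$$

The weight is locally integrable and independent of the inputs. Picard iteration and Grönwall's inequality then give a unique global solution under the feedback (11).
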